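\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\begin{center}
{\Large Effect of Cross-Sectional Dependence on False Alarms\\[3pt]
of the Multivariate EWMA Chart}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
ABSTRACT
\end{center}
\begin{quote}
{\em We ask whether cross-sectional dependence always raises the false alarm rate of a multivariate EWMA chart that ignores it. In the limit of small weight parameter, the steady-state false alarm rate is shown to be a strictly Schur-convex function of the eigenvalues of the covariance matrix whenever the control limit exceeds the in-control mean of the chart statistic. It is constant when the two are equal, and strictly Schur-concave for lower limits. We also obtain an explicit formula for $ARL_0$ under an arbitrary covariance matrix, with a logarithmic additive error that is uniform in the matrix. The least favorable dependence is identified, and the intra-class and factor models are given as examples.}
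\end{quote}

\noindent{\bf Keywords:} Average run length; Cross-sectional dependence; Ellipsoidal coordinates; EWMA procedure; Majorization; Ornstein--Uhlenbeck process.\\

\noindent{\bf Mathematics Subject Classification:} Primary 62L10; Secondary 60E15, 60J60, 35P15

\section{Introduction}

Procedures for monitoring many data streams often add up one statistic per stream and are calibrated under independence; see Mei (2010) and Xie and Siegmund (2013). The multivariate EWMA (MEWMA) chart of Lowry et al.\ (1992) removes dependence by standardizing with a known covariance matrix. Its statistic is then a one-dimensional Markov process before the change. This property underlies the calculations of Rigdon (1995) and Knoth (2018), and the approximation for $ARL_0$ in Wu and Wu (2022, Theorem 1). That approximation is the mean exit time of an Ornstein--Uhlenbeck process from a ball, for which see also Kersting et al.\ (2022) and the references there.

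The Markov property is lost when the dependence is ignored or misspecified. Wu and Wu (2022, Table 1) studied this case by simulation. With ten equally correlated streams of unit variance and weight $0.01$, their $ARL_0$ falls steadily from $1023.0$ to $389.7$ as the correlation grows from $0$ to $0.5$. We ask whether this is a general law. Does more dependence give more false alarms for every covariance structure, every dimension and every control limit?

The closest results that we know concern a single observation. Improving on Bock et al.\ (1987), Bakirov (1995) proved that $\Pb(\sum\lambda_iZ_i^2>x)$ is Schur-convex in $\lambda$ for $x>2\sum\lambda_i$, where the $Z_i$ are independent standard normal variables. See also Sz\'ekely and Bakirov (2003) and Roosta-Khorasani and Sz\'ekely (2015). These results cover the chart without memory. For quadratic forms of Gaussian processes there are asymptotic results as the level tends to infinity with the weights fixed, such as Piterbarg (1994). Finally, the (B)-theorem of Cordero-Erausquin et al.\ (2004) gives convexity of exit rates in the variables $\ln\lambda_i$; see Faifman and Polterovich (2026) for results of this kind. It compares matrices with the same determinant. Changing the correlations between given streams preserves the trace instead, and we shall see that the direction of the comparison then depends on the control limit.

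Our model is the in-control part of the model of Wu and Wu (2022). The observations $X_1,X_2,\ldots$ are independent $N$-dimensional normal vectors with mean $0$ and covariance matrix $\Sigma$, whose eigenvalues are $\lambda_1\ge\cdots\ge\lambda_N$. Unless stated otherwise, $\lambda_N>0$. Dependence is measured by majorization (Marshall et al.\ (2011)). We write $\Sigma\prec\Sigma'$ if
\[
\lambda_1+\cdots+\lambda_k\le\lambda_1'+\cdots+\lambda_k'\quad(k<N),\qquad \tr\Sigma=\tr\Sigma'.
\]

In Section 2, we define the chart and its diffusion limit. In Section 3, we extend the formula for $ARL_0$ to an arbitrary $\Sigma$, with a non-asymptotic error bound. Section 4 contains the main result. In the diffusion limit, the steady-state false alarm rate increases with dependence exactly when the control limit $b^2$ exceeds $\tr\Sigma$, and it decreases when $b^2<\tr\Sigma$. Consequences for design and two examples follow. Section 5 states what remains open, and two technical proofs are given in the Appendix.

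\section{The Regular MEWMA Chart under Dependence}

Let $Y_0=0$ and $Y_t=(1-\beta)Y_{t-1}+\beta X_t$.

\medskip
\noindent{\bf \underline{Regular MEWMA Procedure}}: {\em For a control limit $b>0$, stop at
\[
\tau=\inf\Big\{t>0:\ Y_t^TY_t>b^2\frac{\beta}{2-\beta}\Big\}.
\]}

The stationary mean of $\frac{2-\beta}{\beta}Y_t^TY_t$ is $\tr\Sigma$. False alarms are measured by
\[
ARL_0=\E\tau\qquad\text{and}\qquad \kappa_\beta=-\lim_{t\to\infty}t^{-1}\ln\Pb(\tau>t).
\]

\noindent{\bf Remark.} A chart based on $Y_t^T\hat\Sigma^{-1}Y_t$ with an incorrect $\hat\Sigma$ is the regular chart for the covariance matrix $\hat\Sigma^{-1/2}\Sigma\hat\Sigma^{-1/2}$. All results below apply to it.

\medskip
\noindent{\bf (1) Diffusion limit}

We work in an eigenbasis of $\Sigma$. As $\beta\to0$, the process $\{(2-\beta)/(2\beta)\}^{1/2}\Sigma^{-1/2}Y_{\lfloor t/\beta\rfloor}$ converges weakly to the Ornstein--Uhlenbeck process $U_t$ with $U_0=0$ and generator
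\[
L=\tfrac12\Delta-x\cdot\nabla .
\]
This operator is symmetric for the density $\gamma(x)=\pi^{-N/2}e^{-|x|^2}$. The alarm time becomes the exit time $T$ from the ellipsoid
\[
\Omega=\{q<1\},\qquad q(x)=\sum_{l=1}^N\frac{x_l^2}{\alpha_l},\qquad \alpha_l=\frac{b^2}{2\lambda_l}.
\]
Put
\[
m=m(\Sigma,b)=\E T,\qquad \kappa=\kappa(\Sigma,b)=-\lim_{t\to\infty}t^{-1}\ln\Pb(T>t).
\]
We call $\kappa$ the {\em steady-state false alarm rate}. It is the first Dirichlet eigenvalue of $-L$ in $\Omega$. Its reciprocal equals $\lim_{t\to\infty}\E(T-t\mid T>t)$, the conditional steady-state in-control ARL in the sense of Knoth (2018). The next lemma links these quantities and is proved in the Appendix.

\begin{lemma}\label{link}
For fixed $\Sigma$ and $b$, we have $\beta ARL_0\to m$ and $\kappa_\beta/\beta\to\kappa$ as $\beta\to0$. Moreover,
\begin{equation}\label{mk}
\frac1\kappa\le m\le\frac1\kappa+\frac13+\frac14\ln\Big(1+N+\frac N\kappa\Big).
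\end{equation}
\end{lemma}

\noindent{\bf (2) A matrix form of the chart}

Let $A={\rm diag}(\alpha_1,\ldots,\alpha_N)$ and
\[
M=M(x)=A-xx^T .
\]
The eigenvalues $\xi_j$ of $M$ interlace those of $A$:
\[
\xi_1\le\alpha_1\le\xi_2\le\cdots\le\xi_N\le\alpha_N .
\]
Since $\det M=(1-q)\det A$, we have $\Omega=\{\xi_1>0\}$. The $\xi_j$ are Jacobi's ellipsoidal coordinates; for their description by a rank-one perturbation, see Moser (1980).

Let $a_1<\cdots<a_n$ be the distinct values of the $\alpha_l$, and let $2\pi_i$ be the multiplicity of $a_i$. Write $h[s,a]=(h(s)-h(a))/(s-a)$, with $h[a,a]=h'(a)$, and define
\[
\D h(s)=h'(s)+\sum_{i=1}^n\pi_i\,h[s,a_i].
\]

\begin{lemma}\label{calc}
Let $\phi$ be real analytic on an open interval containing the spectra of $A$ and $M(x)$, and let $g=\phi'$. Then $\nabla\tr\phi(M)=-2g(M)x$ and
\[
L\tr\phi(M)=-2\sum_i\pi_ig(a_i)+2x^T(\D g+g)(M)\,x .
\]
\end{lemma}

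\noindent{\it Proof.} The gradient follows from $d\tr\phi(M)=\tr(g(M)\,dM)$. It remains to show that
\begin{equation}\label{div}
{\rm div}\,(g(M)x)=\tr g(A)-2x^T(\D g)(M)\,x .
\end{equation}
By Cauchy's integral formula, it suffices to take $g(s)=1/(z-s)$. Put $u_k=x^T(z-A)^{-k}x$. Then $g(M)x=(z-A)^{-1}x/(1+u_1)$, so the left side of \eqref{div} is
\[
\frac{\tr g(A)}{1+u_1}-\frac{2u_2}{(1+u_1)^2}.
\]
Also $2\D g=2g^2+g\tr g(A)$, while $x^Tg(M)x=u_1/(1+u_1)$ and $x^Tg(M)^2x=u_2/(1+u_1)^2$. The right side therefore has the same value. \qed

\medskip
We shall also use the elementary identity
\begin{equation}\label{expdd}
\frac{e^{-su}-e^{-au}}{s-a}=-\int_0^ue^{-sr}e^{-a(u-r)}\,dr .
\end{equation}

\section{Approximation of $ARL_0$}

Although the chart statistic is not Markov, its stationary density and the largest eigenvalue nearly determine its mean run length.

\begin{theorem}\label{arl}
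Let $f_\Sigma$ be the density of $\sum\lambda_lZ_l^2$, with $Z_l$ independent standard normal, and put
\begin{equation}\label{m0}
m_0=\frac{1}{2f_\Sigma(b^2)}\int_0^{b^2}\frac{1-e^{-(b^2-u)/(2\lambda_1)}}{b^2-u}\,f_\Sigma(u)\,du .
\end{equation}
Then for all $N$, $\Sigma$ and $b$,
\[
0\le m-m_0\le\min(d,1)+\ln^+d,\qquad\text{where } d=\min(\alpha_N-\alpha_1,\ Nm).
\]
In particular, $m=m_0$ if $\Sigma$ is a multiple of the identity, and $m/m_0\to1$ uniformly in $\Sigma$ as $m_0/\ln(2N)\to\infty$.
\end{theorem}

\noindent{\it Proof.} Let $f$ be the density of $V=\sum\lambda_lZ_l^2/b^2$. Its Laplace transform is $\prod_i(1+z/a_i)^{-\pi_i}$. Differentiating the transform and inverting gives
\begin{equation}\label{id}
vf(v)=\sum_i\pi_i\int_0^ve^{-a_i(v-u)}f(u)\,du,\qquad v>0 .
\end{equation}
Define the entire functions
\[
g(s)=\frac1{2f(1)}\int_0^1e^{-sr}f(1-r)\,dr,\qquad H(s)=\int_0^sg(u)\,du ,
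\]
so that $m_0=H(\alpha_1)$. By \eqref{expdd},
\[
2f(1)(\D g+g)(s)=\int_0^1e^{-sr}\Big\{(1-r)f(1-r)-\sum_i\pi_i\int_r^1e^{-a_i(u-r)}f(1-u)\,du\Big\}dr .
\]
The expression in braces vanishes by \eqref{id} with $v=1-r$. Taking $v=1$ in \eqref{id} gives $\sum\pi_ig(a_i)=1/2$. Hence $L\tr H(M)=-1$ by Lemma \ref{calc}. Since $\xi_1(U_T)=0$, Dynkin's formula gives
\begin{equation}\label{exact}
m=\tr H(A)-\E\tr H(M(U_T))=m_0+\E\sum_{j=2}^N\int_{\xi_j(U_T)}^{\alpha_j}g(s)\,ds .
\end{equation}
As $g>0$, this proves $m\ge m_0$.

For the upper bound, we first show that
\begin{equation}\label{gb}
g(\alpha_1+z)\le\min(1,1/z),\qquad z>0 .
\end{equation}
The term $V_1=\lambda_1Z_1^2/b^2$ has density $cv^{-1/2}e^{-\alpha_1v}$. Put $\varepsilon=1-(V-V_1)\le1$. Conditioning on $\varepsilon$ gives $f(1)=\E[c\,\varepsilon^{-1/2}e^{-\alpha_1\varepsilon};\varepsilon>0]$ and
\[
2f(1)\,g(\alpha_1+z)=\E\Big[c\,e^{-\alpha_1\varepsilon}\int_0^\varepsilon e^{-zr}(\varepsilon-r)^{-1/2}dr;\ \varepsilon>0\Big].
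\]
The two factors of the inner integrand are monotone in opposite directions. By Chebyshev's integral inequality, the inner integral is at most $2\varepsilon^{-1/2}\int_0^\varepsilon e^{-zr}dr$, and \eqref{gb} follows.

The intervals of integration in \eqref{exact} do not overlap and lie in $[\alpha_1,\alpha_N]$. Their total length $Z$ is at most $\tr A-\tr M(U_T)=|U_T|^2$. Since $L|x|^2\le N$, we have $\E|U_T|^2\le Nm$, and so $\E Z\le d$. By \eqref{gb}, the sum in \eqref{exact} is at most $\int_0^Z\min(1,1/z)\,dz$. This is increasing and concave in $Z$, so Jensen's inequality gives the stated bound. \qed

\medskip
\noindent{\bf Remark.} For $\Sigma=I_N$ we have $f(v)\propto v^{N/2-1}e^{-b^2v/2}$. Thus $m_0=J_N(b^2/2)$, where
\begin{equation}\label{J}
J_r(z)=\frac12\int_0^z\!\int_0^1v^{r/2-1}e^{x(1-v)}\,dv\,dx=\frac12\int_0^zx^{-r/2}e^x\int_0^xu^{r/2-1}e^{-u}\,du\,dx .
\end{equation}
So $ARL_0\approx m_0/\beta$ reduces to the formula of Wu and Wu (2022), before their correction for overshoot.

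\section{Comparison of Covariance Structures}

The following theorem answers the question of Section 1.

\begin{theorem}\label{main}
Let $\Sigma\prec\Sigma'$ be positive definite matrices with different spectra, counting multiplicities. Then
\[
\begin{array}{ll}
\kappa(\Sigma,b)<\kappa(\Sigma',b)<2 &\text{ if } b^2>\tr\Sigma,\\[2pt]
\kappa(\Sigma,b)=\kappa(\Sigma',b)=2 &\text{ if } b^2=\tr\Sigma,\\[2pt]
\kappa(\Sigma,b)>\kappa(\Sigma',b)>2 &\text{ if } b^2<\tr\Sigma.
\end{array}
\]
\end{theorem}

\noindent{\it Proof.} Put
\[
\delta=1-\frac{\tr\Sigma}{b^2}=1-\sum_i\frac{\pi_i}{a_i},
\]
and let $\psi>0$ be the first eigenfunction. The function $1-q$ vanishes on $\partial\Omega$, and $L(1-q)=2\delta-2(1-q)$. Integrating against $\psi\gamma$ gives $(2-\kappa)\int_\Omega(1-q)\psi\gamma=2\delta\int_\Omega\psi\gamma$. Hence
\begin{equation}\label{sign}
\sgn(2-\kappa)=\sgn\delta .
\end{equation}
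This proves the middle line and the comparisons with $2$.

The rest requires four lemmas. The first is algebraic. The second expresses $\psi$ through a function of one variable, and the third determines the shape of that function. The fourth gives linear relations among the partial derivatives of $\kappa$, from which we then deduce their order. Throughout, $a_0=0$, $I_j=(a_{j-1},a_j)$, and
\[
P(s)=\prod_{i=1}^n(s-a_i),\qquad W(s)=e^s\prod_{i=1}^n|s-a_i|^{\pi_i}.
\]

\begin{lemma}\label{cauchy}
Let $s_1<a_1<s_2<\cdots<s_n<a_n$ and $e_1,\ldots,e_n$ be real, and put $F_j=\sum_ie_i/(a_i-s_j)$.

{\rm(i)} $\sum_ie_i=\sum_j\sigma_jF_j$, where $S(s)=\prod_j(s-s_j)$ and $\sigma_j=-P(s_j)/S'(s_j)>0$.

{\rm(ii)} If $F_2=\cdots=F_n=0$, then $\sgn e_i=\sgn F_1$ for all $i$.

{\rm(iii)} If $F_1\ge\cdots\ge F_n>0$, then $e_i>0$ for all $i$.
\end{lemma}

\noindent{\it Proof.} Interlacing gives $\sigma_j>0$ and $P'(a_i)/S(a_i)>0$. By partial fractions,
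\begin{equation}\label{pf}
\frac{P(s)}{S(s)}=1-\sum_j\frac{\sigma_j}{s-s_j},\qquad
\frac{P(s)}{S(s)}\sum_i\frac{e_i}{s-a_i}=\sum_j\frac{\sigma_jF_j}{s-s_j}.
\end{equation}
Letting $s\to\infty$ gives (i). Letting $s\to a_i$ in both identities gives
\[
e_i\frac{P'(a_i)}{S(a_i)}=\sum_j\frac{\sigma_jF_j}{a_i-s_j}=F_i+\sum_j\sigma_j\frac{F_j-F_i}{a_i-s_j}.
\]
The middle expression proves (ii). Under the hypothesis of (iii), every term of the last sum is nonnegative. \qed

\begin{lemma}\label{sep}
There are real numbers $g_1,\ldots,g_n$ and a real entire function $\Phi$, with $\Phi(0)=0$, $\Phi'(0)>0$ and $\Phi>0$ on $(0,a_n]$, such that
\begin{equation}\label{ode}
\Phi''+\Phi'+\sum_i\pi_i\frac{\Phi'-g_i\Phi}{s-a_i}=0 .
\end{equation}
Moreover, $\psi$ is a multiple of $\det\Phi(M)$, and $\kappa=2\sum_i\pi_ig_i$.
\end{lemma}

This is the classical separation of variables in ellipsoidal coordinates, together with a version of Klein's oscillation theorem (see Volkmer (1988)). A proof that allows multiple eigenvalues is given in the Appendix. Note that \eqref{ode} can be written as
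\begin{equation}\label{sl}
(W\Phi')'=WR_g\Phi,\qquad R_g(s)=\sum_i\frac{\pi_ig_i}{s-a_i}.
\end{equation}

\begin{lemma}\label{shape}
Let $K(s)=-\frac{d}{ds}\ln(\Phi(s)/s)$. Then $K(0)=\delta/2$. If $\delta\ne0$, then $\delta K'<0$ and $\delta K''\ge0$ on $[0,a_n]$.
\end{lemma}

\noindent{\it Proof.} At $s=0$, equation \eqref{ode} reads $\Phi''(0)+\delta\Phi'(0)=0$, which gives $K(0)$.

For the rest of this proof we allow arbitrary real nodes $a_1<\cdots<a_n$ and weights $\pi_i>0$. Call a real entire function $G$ {\em admissible of index} $k=\sum\pi_ig_i$ if it solves an equation of the form \eqref{ode} and is positive on $[a_1,a_n]$. Necessarily $g_i=G'(a_i)/G(a_i)$. We prove three facts about such a function.

\smallskip
{\em (a) Every $g_i$ has the sign of $k$, and $G$ is constant if $k=0$.}

Since $W$ vanishes at the nodes, \eqref{sl} shows that $WR_gG$ has integral zero between consecutive nodes. So $R_g$ has a zero in each gap, and Lemma \ref{cauchy}(ii) applies. If $k=0$, then $WG'$ is constant and hence zero.

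\smallskip
{\em (b) If $0<k<1$, then
\begin{equation}\label{bern}
G(s)=G(0)+\int_0^1(1-e^{-sr})\Lambda(r)\,dr
\end{equation}
for a positive function $\Lambda$ with $\int_0^1r\Lambda(r)\,dr<\infty$.}

Consider on $(0,1)$ the linear system
\[
\Lambda_i'=a_i\Lambda_i-(r+g_i)\Lambda,\qquad \Lambda=\frac{\sum_j\pi_j\Lambda_j}{r(1-r)} .
\]
The point $r=1$ is a regular singular point. Its residue matrix $((1+g_i)\pi_j)_{i,j}$ has rank one, and its nonzero eigenvalue is $p=\sum\pi_i(1+g_i)>0$. The method of Frobenius therefore gives a solution with $\Lambda_i=(1-r)^p\{1+g_i+O(1-r)\}$. It satisfies
\[
\Lambda_i(r)=\int_r^1e^{-a_i(u-r)}(u+g_i)\Lambda(u)\,du .
\]
If $\Lambda$ had a zero in $(0,1)$, all the $\Lambda_i$ would be positive at the largest one, which is impossible. So $\Lambda$ and the $\Lambda_i$ are positive. The sum $Z=\sum\pi_i\Lambda_i$ satisfies $-Z'\le(k/r+C)Z$ for $r\le1/2$. Thus $Z=O(r^{-k})$ as $r\to0$, and $r\Lambda$ is integrable.

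Put $B(s)=B_0+\int_0^1(1-e^{-sr})\Lambda(r)\,dr$. Direct differentiation and \eqref{expdd} give
\[
B''+B'=\int_0^1e^{-sr}r(1-r)\Lambda(r)\,dr,\qquad (B'-g_iB)[s,a_i]=-\int_0^1e^{-sr}\Lambda_i(r)\,dr .
\]
Hence $B''+B'+\sum\pi_i(B'-g_iB)[s,a_i]=0$. With $e_i=\pi_i(B'-g_iB)(a_i)$, this and the equation for $G$ yield
\[
\{W(B'G-BG')\}'=WG\sum_i\frac{e_i}{s-a_i}.
\]
Integration shows that the last sum has a zero in each gap. By Lemma \ref{cauchy}(ii), the $e_i$ have a common sign. Since $k\neq0$, we can choose $B_0$ so that $\sum e_i=0$, and then all the $e_i$ vanish. So $B'G-BG'=0$ and $G$ is a multiple of $B$. The multiple is positive because $G'(a_1)>0$. This proves (b).

\smallskip
{\em (c) If $k>0$, then $G$ has a zero below $a_1$. If $z$ is the largest one, then $G/(s-z)$ is admissible of index $k-1$, with an additional node $z$ of weight $2$.}

By (a), $R_g<0$ on $(-\infty,a_1)$. If $G$ were positive there, \eqref{sl} would give $WG'\ge c>0$ for $s\le a_1-1$. Since $W\to0$ at $-\infty$, this forces $G\to-\infty$, a contradiction. The zero $z$ is simple, being at an ordinary point of the equation. So $G_1=G/(s-z)$ is entire and positive on $[z,a_n]$. Substitution gives
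\[
G_1''+\Big(1+\sum_i\frac{\pi_i}{s-a_i}+\frac2{s-z}\Big)G_1'
=\Big\{R_g-\frac1{s-z}\Big(1+\sum_i\frac{\pi_i}{s-a_i}\Big)\Big\}G_1 .
\]
The function in braces vanishes at infinity and has at most simple poles, at $z,a_1,\ldots,a_n$. Its residues sum to $k-1$. This proves (c).

\smallskip
We now return to $\Phi$, which is admissible of index $k=\kappa/2$.

Suppose $\delta>0$. Then $0<k<1$ by \eqref{sign}, and (b) gives
\[
\frac{\Phi(s)}{s}=\int_0^1e^{-sr}\bar\Lambda(r)\,dr,\qquad\bar\Lambda(r)=\int_r^1\Lambda(u)\,du .
\]
Thus $-K'(s)$ and $K''(s)$ are the variance and the third central moment of the law with density proportional to $e^{-sr}\bar\Lambda(r)$. In particular $K'<0$. For $s\ge0$ this density is decreasing. By Khinchine's representation, it is the density of the product of a uniform variable on $(0,1)$ and an independent variable $\zeta\in[0,1]$. Consequently,
\[
K''=\tfrac14\E\zeta^3-\tfrac12\E\zeta^2\,\E\zeta+\tfrac14(\E\zeta)^3=\tfrac14\E[\zeta(\zeta-\E\zeta)^2]\ge0 .
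\]

Suppose $\delta<0$, so that $k>1$. Apply (c) $\lfloor k\rfloor$ times. The first zero removed is $0$, and any later ones are negative. The function that remains is positive on $[0,a_n]$. It has the form \eqref{bern} if $k$ is not an integer, and is constant otherwise, in which case $k\ge2$. So $\Phi(s)/s$ is a nonempty product of factors $B$ with $B>0$, $B'>0$, $B''\le0$ and $B'''\ge0$ on $[0,a_n]$. For each factor, $h=B'/B$ satisfies
\[
h'=\frac{B''}{B}-h^2<0,\qquad h''=\frac{B'''}B-3h\frac{B''}B+2h^3>0 .
\]
Since $-K$ is the sum of these functions $h$, we get $K'>0$ and $K''<0$. \qed

\medskip
Now regard $\kappa$ as a function of the variables $1/\alpha_l=2\lambda_l/b^2$. It is symmetric. It is also smooth, because after $\Omega$ is mapped linearly onto the unit ball, it is a simple eigenvalue of an analytic family of operators. Let $c_i$ be its partial derivative with respect to $1/\alpha_l$, for any $l$ with $\alpha_l=a_i$. Put
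\[
\hat W(s)=W(s)\frac{\Phi(s)^2}{s^2},\qquad
\Theta(s)=\sum_i\pi_ic_i\Big(\frac1{s-a_i}+\frac1{a_i}\Big)=s\sum_i\frac{\pi_ic_i}{a_i(s-a_i)} .
\]

\begin{lemma}\label{had}
All the $c_i$ are positive, and $\int_{I_j}\hat W\Theta\,ds=0$ for $j=2,\ldots,n$.
\end{lemma}

\noindent{\it Proof.} Normalize $\int_\Omega\psi^2\gamma=1$. Hadamard's formula (see Henry (2005)) states that if $\partial\Omega$ moves with outward normal velocity $\nu$, then $\kappa$ changes at the rate $-\frac12\int_{\partial\Omega}|\nabla\psi|^2\nu\gamma\,d\mathcal S$, where $\mathcal S$ is surface measure. Increasing $1/\alpha_l$ gives $\nu=-x_l^2/|\nabla q|$. With $\rho_i=\sum_{l:\alpha_l=a_i}x_l^2$, we obtain
\begin{equation}\label{hf}
2\pi_ic_i=\frac12\int_{\partial\Omega}\rho_i\,|\nabla\psi|^2\gamma\,\frac{d\mathcal S}{|\nabla q|}>0 .
\end{equation}

We rewrite this integral in ellipsoidal coordinates. Below, $\propto$ means equality up to a positive factor independent of $x$ and $i$. Suppose all $\rho_i>0$. Then $M$ has the eigenvalue $a_i$ with multiplicity $2\pi_i-1$, and $n$ further simple eigenvalues $s_1<a_1<\cdots<s_n<a_n$. With $S(s)=\prod_j(s-s_j)$, they are determined by
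\begin{equation}\label{SP}
\frac{S(s)}{P(s)}=1+\sum_i\frac{\rho_i}{s-a_i},\qquad\text{that is,}\quad \rho_i=\frac{S(a_i)}{P'(a_i)} .
\end{equation}
This is a bijection between positive vectors $\rho$ and interlacing sequences. Since $\rho$ is an invertible affine function of the coefficients of $S$, its Jacobian is proportional to $\mathcal V(s_1,\ldots,s_n)=\prod_{j<k}(s_k-s_j)$. Lebesgue measure $dx$ induces a multiple of $\prod\rho_i^{\pi_i-1}d\rho_i$, and hence a multiple of
\[
\mathcal V(s_1,\ldots,s_n)\prod_{i,j}|s_j-a_i|^{\pi_i-1}\,ds_1\cdots ds_n .
\]
Also $1-q=\prod_js_j/\prod_ia_i$. By the coarea formula, $d\mathcal S/|\nabla q|$ induces on $\{s_1=0\}$ a multiple of
\[
\mathcal V(s_2,\ldots,s_n)\prod_{j\ge2}\prod_i|s_j-a_i|^{\pi_i-1}\,ds_2\cdots ds_n .
\]

Next, $x^T(s-M)^{-1}x=1-P(s)/S(s)$. Comparing with \eqref{pf} shows that $\sigma_1=(u^Tx)^2$, where $u$ is a unit eigenvector for $s_1$. Since $\nabla s_1=-2(u^Tx)u$, on the boundary we have $|\nabla s_1|^2=4\sigma_1\propto\prod_{j\ge2}s_j^{-1}$. Lemma \ref{sep} then gives $|\nabla\psi|^2\propto\prod_{j\ge2}\Phi(s_j)^2/s_j$ there. Finally, $\gamma\propto\exp(\sum s_j)$, because $|x|^2=\sum a_i-\sum s_j$.

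When $s_1=0$, \eqref{SP} gives $P(s)\sum_i\rho_i/\{a_i(s-a_i)\}=\prod_{j\ge2}(s-s_j)$. Put $\omega(s)=W(s)\Phi(s)^2/(s|P(s)|)$. It follows from \eqref{hf} that, for a constant $C$,
\[
\frac{P(s)\Theta(s)}{s}=C\int_{I_2\times\cdots\times I_n}\mathcal V(s_2,\ldots,s_n,s)\prod_{k\ge2}\omega(s_k)\,ds_k .
\]
Multiply by $\omega(s)$ and integrate over $s\in I_j$, where $j\ge2$. The left side becomes $\pm\int_{I_j}\hat W\Theta$. On the right, the integrand changes sign when $s$ and $s_j$ are exchanged, so the integral is zero. \qed

\medskip
\noindent{\it Completion of the proof of Theorem \ref{main}.} Let $\delta\ne0$. We interpolate the $c_i$ by the function
\[
y(s)=\frac1{\hat W(s)}\int_{a_j}^s\hat W(u)\Theta(u)\,du,\qquad s\in I_j .
\]
By Lemma \ref{had}, the lower limit may be replaced by $a_{j-1}$ when $j\ge2$. So the formula with lower limit $a_i$ holds on both sides of $a_i$. The substitution $u=a_i+\theta(s-a_i)$ shows that $y$ is analytic at $a_i$, with $y(a_i)=c_i>0$. It is also analytic at $0$, and $y(0)>0$ because $\Theta<0$ on $I_1$.

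Since $\hat W'/\hat W=1-2K+\sum\pi_i/(s-a_i)$, the equation $(\hat Wy)'=\hat W\Theta$ becomes
\begin{equation}\label{y}
\D y+(1-2K)y=\sum_i\frac{\pi_ic_i}{a_i}.
\end{equation}
Set $s=0$ and use $y[0,a_i]=(c_i-y(0))/a_i$ and $1-2K(0)=\sum\pi_i/a_i$. This gives
\begin{equation}\label{y0}
y'(0)=0 .
\end{equation}

Fix $a\in\{0,a_1,\ldots,a_n\}$ and write $y(s)=y(a)+(s-a)h(s)$, so that $h(s)=y[s,a]$. Equation \eqref{y} shows that
\[
h(s)+(s-a)\{\D h+(1-2K)h\}(s)-2y(a)K(s)
\]
is constant. Subtract its value at $a$ and divide by $s-a$. For $v(s)=-\sgn(\delta)\,y[s,a]$, the result is
\[
\D v+v[s,a]+(1-2K)v=F,\qquad F(s)=-2\sgn(\delta)\,y(a)K[s,a].
\]
By Lemma \ref{shape}, $F$ is positive and nonincreasing on $[0,a_n]$. With $W_a=|s-a|\hat W$, the equation reads
\begin{equation}\label{v}
(W_av)'=W_a\Big\{F(s)+\sum_i\frac{\pi_iv(a_i)}{s-a_i}+\frac{v(a)}{s-a}\Big\}.
\end{equation}

First take $a=0$. By \eqref{y0}, $v(0)=0$. So the expression in braces is $F(s)-\sum_ie_i/(a_i-s)$, with $e_i=\pi_iv(a_i)$. Since $W_av$ vanishes at both ends of every $I_j$, this expression has a zero $s_j\in I_j$. In the notation of Lemma \ref{cauchy}, $F_j=F(s_j)$. Part (iii) of that lemma gives $v(a_i)>0$, that is,
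\begin{equation}\label{first}
\delta\,y[a_i,0]<0,\qquad i=1,\ldots,n .
\end{equation}

Now take $a=a_k$. The expression in braces has the same form, except that $e_k=(\pi_k+1)v(a_k)$. It again has a zero $s_j\in I_j$ for $j\ge2$. By \eqref{first}, $v(0)>0$, so the integral of \eqref{v} over $I_1$ is negative. The expression in braces is therefore negative at some $s_1\in I_1$. Thus $F_1>F(s_1)\ge F_2\ge\cdots\ge F_n>0$, and Lemma \ref{cauchy}(iii) again gives $v(a_i)>0$. In other words,
\[
\delta\,\frac{c_i-c_k}{a_i-a_k}<0,\qquad i\ne k .
\]

As $\alpha_l$ is decreasing in $\lambda_l$, we have proved that
\[
(b^2-\tr\Sigma)(\lambda_l-\lambda_{l'})\Big(\frac{\partial\kappa}{\partial\lambda_l}-\frac{\partial\kappa}{\partial\lambda_{l'}}\Big)>0
\qquad\text{whenever }\lambda_l\ne\lambda_{l'} .
\]
The spectrum of $\Sigma$ is obtained from that of $\Sigma'$ in finitely many steps, each moving two unequal eigenvalues toward each other with their sum fixed (Marshall et al.\ (2011, Lemma 2.B.1)). Each step strictly decreases $\kappa$ if $\delta>0$, and strictly increases it if $\delta<0$. \qed

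\medskip
\noindent{\bf Remark.} For $b^2>\tr\Sigma$, the inequality $\kappa(\Sigma,b)\le\kappa(\Sigma',b)$ extends to nonzero singular matrices, for which the zero eigenvalues are simply omitted. To see this, apply the theorem to $\Sigma+\varepsilon I\prec\Sigma'+\varepsilon I$. As $\varepsilon\downarrow0$, each ellipsoid increases to a cylinder. The infimum of the Rayleigh quotient over compactly supported functions converges to that for the cylinder, which is the first eigenvalue of its base.

\medskip
\noindent{\bf Remark.} By Lemma \ref{link}, for given $\Sigma$, $\Sigma'$ and $b$ the strict ordering in Theorem \ref{main} also holds for the discrete rates $\kappa_\beta$ when $\beta$ is small enough. The threshold $\tr\Sigma$ is an effect of smoothing, and it fails at $\beta=1$. With two streams of unit variance and $b^2=2.4$, the false alarm probability per observation is $e^{-1.2}\approx0.301$ under independence, but only $\Pb(Z_1^2>1.2)\approx0.273$ under perfect correlation.

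\medskip
The following corollary is useful for design when $\Sigma$ is only partly known.

\begin{cor}\label{design}
Let $b^2>\tr\Sigma$.

{\rm(i)} Divide the streams into groups and replace all covariances between different groups by zero. If this changes $\Sigma$, it strictly lowers $\kappa$. In particular, for given variances, independence is the unique minimizer of $\kappa$.

{\rm(ii)} Among covariance matrices with given trace and $\lambda_1\le\bar\lambda$, the rate $\kappa$ is largest when $\lfloor\tr\Sigma/\bar\lambda\rfloor$ eigenvalues equal $\bar\lambda$ and at most one other is nonzero. In particular, for given variances, perfect correlation maximizes $\kappa$.
\end{cor}

\noindent{\it Proof.} The block diagonal matrix in (i) is the average of the matrices $O\Sigma O$, where $O$ ranges over all sign changes of groups. So it is majorized by $\Sigma$. Its spectrum is different because its Frobenius norm is smaller. The spectrum in (ii) majorizes all others in its class. \qed

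\medskip
For the chart started at zero we have the following results.

\begin{cor}\label{zero}
{\rm(i)} If $\Sigma\prec\Sigma'$ and $b^2\ge\tr\Sigma$, then
\[
m(\Sigma',b)\le m(\Sigma,b)+\tfrac13+\tfrac14\ln\{1+N+Nm(\Sigma,b)\}.
\]

{\rm(ii)} If $\lambda_1\le\bar\lambda$ and $r=\tr\Sigma/\bar\lambda$, then $m(\Sigma,b)\ge J_r(b^2/(2\bar\lambda))$ for every $b$. When $r$ is an integer, equality holds for the spectrum in Corollary \ref{design}(ii).
\end{cor}

\noindent{\it Proof.} Part (i) follows from \eqref{mk} and $1/\kappa(\Sigma',b)\le1/\kappa(\Sigma,b)\le m(\Sigma,b)$.

Part (ii) is a comparison of volatilities in the manner of Hajek (1985). By \eqref{J}, $J_r$ is convex and $2zJ_r''+(r-2z)J_r'=1$. The function $z(x)=\sum\lambda_lx_l^2/\bar\lambda$ has $Lz=r-2z$ and $|\nabla z|^2\le4z$. So $LJ_r(z)\le1$, with equality if every $\lambda_l$ is $0$ or $\bar\lambda$. Dynkin's formula finishes the proof. \qed

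\medskip
Thus the usual formula for $ARL_0$ gives a conservative design in the diffusion limit if $N$ is replaced by $\tr\Sigma/\bar\lambda$ and $b^2$ by $b^2/\bar\lambda$.

\medskip
\noindent{\bf Example 1: Equally correlated streams}

Let $N\ge2$ and $\Sigma_\varrho=(1-\varrho)I+\varrho\mathbf 1\mathbf 1^T$, with $-1/(N-1)<\varrho<1$. For $\varrho\ge0$ this is the intra-class model of Wu and Wu (2022) with unit variances and $\varrho=\sigma_a^2/N$. Its eigenvalues are $1+(N-1)\varrho$ and, with multiplicity $N-1$, $1-\varrho$.

For $0\le t<1$ we have $\Sigma_{t\varrho}=(1-t)I+t\Sigma_\varrho\prec\Sigma_\varrho$. Hence for every $b^2>N$, the rate $\kappa$ increases strictly as $\varrho$ moves away from $0$ in either direction. The simulations quoted in Section 1 use $N=10$ and $b=4.64$, which lies in this range. Negative correlation also raises the false alarm rate.

\medskip
\noindent{\bf Example 2: Two random factors}

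Let $\Sigma=\sigma_e^2(I+\theta_1u_1u_1^T+\theta_2u_2u_2^T)$, with unit loading vectors $u_1,u_2$ and $\theta_1,\theta_2>0$. The two leading eigenvalues of $\theta_1u_1u_1^T+\theta_2u_2u_2^T$ have sum $\theta_1+\theta_2$ and product $\theta_1\theta_2\{1-(u_1^Tu_2)^2\}$. So for $b^2>\sigma_e^2(N+\theta_1+\theta_2)$, the rate $\kappa$ is strictly increasing in $|u_1^Tu_2|$. For a given total common variance, the one-factor model of Wu and Wu (2022) is the least favorable.

\section{Discussion and Conclusions}

In the diffusion limit, ignored dependence raises the steady-state false alarm rate of the MEWMA chart in every dimension, provided the control limit is above the in-control mean of the statistic. This condition cannot be weakened. Formula \eqref{m0} quantifies the effect on $ARL_0$ through the density of a single quadratic form, and Corollaries \ref{design} and \ref{zero} give designs that need only the trace and a bound on the largest eigenvalue.

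Two questions remain open. For the zero-state mean $m$, we have found the least favorable case exactly, but have proved the full ordering only up to the logarithmic term in Corollary \ref{zero}(i). We do not know whether that term can be removed. Also, for a fixed weight $0<\beta<1$, we have not determined the range of $b$ in which $\kappa_\beta$ is Schur-convex. Theorem \ref{main} treats the limit $\beta\to0$, and Bakirov's theorem treats $\beta=1$.

\section{Appendix: Proofs of Lemmas \ref{link} and \ref{sep}}

\noindent{\it Proof of Lemma \ref{link}.} Subscripts denote starting points in the coordinates of $U$. The discrete and continuous processes are each a centered Gaussian process plus a deterministic term that is linear in the starting point. The paths that give no alarm up to a fixed time form a symmetric convex set. By Anderson's (1955) inequality, translating such a set cannot increase its centered Gaussian measure. So the survival probabilities are largest from $0$, and the Markov property shows that $\Pb_0(\tau>t)$ and $\Pb_0(T>t)$ are submultiplicative. In particular $\kappa_\beta$ exists, and
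\begin{equation}\label{sub}
\Pb_0(\tau>t)\ge e^{-\kappa_\beta t},\qquad \Pb_0(T>t)\ge e^{-\kappa t}.
\end{equation}

The process $U$ leaves $\bar\Omega$ immediately after reaching its smooth boundary. Weak convergence therefore gives $\beta\tau\Rightarrow T$. Submultiplicativity gives exponential tails for $\beta\tau$, uniformly for small $\beta$, so $\beta ARL_0\to m$. Using \eqref{sub} at time $\lfloor t/\beta\rfloor$ and then letting $t\to\infty$ gives $\liminf\kappa_\beta/\beta\ge\kappa$.

For the reverse bound, let $B$ be an open ball centered at $0$ with $\bar B\subset\Omega$. By the eigenfunction expansion, there is $c>0$ with $\inf_{x\in\bar B}\Pb_x(T>t,\,U_t\in B)\ge2ce^{-\kappa t}$ for all large $t$. Fix such a $t$. Weak convergence holds along convergent starting points, and the event is open. So for small $\beta$ and every starting point in $\bar B$, the discrete chart survives $\lfloor t/\beta\rfloor$ steps and ends in $B$ with probability at least $ce^{-\kappa t}$. Iteration gives $\limsup\kappa_\beta/\beta\le\kappa-t^{-1}\ln c$, and we let $t\to\infty$.

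The first inequality in \eqref{mk} follows from \eqref{sub}. For the second, the density of $U_t$ relative to $\gamma$ has $L^2(\gamma)$ norm $(1-e^{-4t})^{-N/4}$, and $x\mapsto\Pb_x(T>u)$ has $L^2(\gamma)$ norm at most $e^{-\kappa u}$. Hence $\Pb_0(T>t+u)\le(1-e^{-4t})^{-N/4}e^{-\kappa u}$, and
\[
m\le t+\kappa^{-1}(1-e^{-4t})^{-N/4}.
\]
Choose $e^{4t}=1+N+N/\kappa$. Then $(1-e^{-4t})^{-N/4}\le\exp\{\kappa/(4+4\kappa)\}\le1+\kappa/3$. \qed

\bigskip
\noindent{\it Proof of Lemma \ref{sep}.} Put $w=W/|P|$. For $g\in\mathbb R^n$ and $1\le j\le n$, let
\[
\eta_j(g)=\inf_F\frac{\int_{I_j}W(F'^2+R_gF^2)\,ds}{\int_{I_j}wF^2\,ds}.
\]
The infimum is over the closure of $C^1(\bar I_j)$ in the norm $\{\int(WF'^2+wF^2)\}^{1/2}$, with the constraint $F(0)=0$ when $j=1$.

On $I_j$, the weight $w$ is comparable to an integrable Jacobi weight, and $W\ge c(s-a_{j-1})(a_j-s)w$. The norm thus dominates the form norm of a Jacobi operator, so this space embeds compactly in $L^2(w)$. Also $|WR_g|\le C|g|w$. Hence $\eta_j$ is finite, continuous and concave in $g$, and the infimum is attained. The minimizer may be taken positive in $I_j$. It satisfies the natural boundary condition $WF'\to0$ at each endpoint other than $0$.

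Consider the closed convex set
\[
\mathcal C=\Big\{g:\ \sum_i\pi_ig_i\ge0,\ \ \eta_j(g)\ge0\text{ for all }j\Big\},
\]
which contains $0$. We claim it is bounded. Otherwise it contains a ray $\{t\theta:t\ge0\}$ with $\theta\ne0$. Letting $t\to\infty$ with a fixed test function shows that $R_\theta(s_j)\ge0$ at some $s_j\in I_j$, for each $j$. Apply Lemma \ref{cauchy} with $e_i=\pi_i\theta_i$, so that $F_j=-R_\theta(s_j)\le0$. Since $\sum e_i\ge0$, part (i) forces all the $F_j$ to vanish. Part (ii) then gives $\theta=0$, a contradiction.

Let $g$ maximize $\sum\pi_ig_i$ over $\mathcal C$, and suppose that $\eta_k(g)>0$ for some $k$. Define $\theta$ by
\[
R_\theta(s)=\frac1{s-a_1}\quad\text{if }k=1,\qquad R_\theta(s)=\frac{s}{(s-a_{k-1})(s-a_k)}\quad\text{if }k\ge2 .
\]
Then $\sum\pi_i\theta_i=1$, and $R_\theta>0$ on $I_j$ for $j\ne k$. So $g+\varepsilon\theta\in\mathcal C$ for small $\varepsilon>0$, contradicting maximality. Therefore $\eta_j(g)=0$ for all $j$, and each minimizer solves \eqref{sl} on its interval.

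The point $a_i$ is a regular singular point of \eqref{sl}, with exponents $0$ and $1-\pi_i$. Since $\pi_i>0$, there is exactly one solution that is analytic at $a_i$ and equals $1$ there. For any solution independent of it, $WF'$ has a nonzero limit at $a_i$. So the minimizers on the intervals adjacent to $a_i$ are positive multiples of the analytic solution. After scaling, they join into one solution $\Phi$ that is analytic near $[0,a_n]$ and positive on $(0,a_n]$, with $\Phi(0)=0$. As $0$ is an ordinary point, $\Phi'(0)>0$. The equation has no other finite singular points, so $\Phi$ is entire.

Finally, let $h=\Phi'/\Phi$. By \eqref{ode}, $h(a_i)=g_i$ and $\D h+h+h^2=0$ on $(0,a_n]$. In $\Omega$, the function $\Psi=\det\Phi(M)$ equals $\exp\{\tr\ln\Phi(M)\}$. Lemma \ref{calc} gives
\[
\frac{L\Psi}{\Psi}=-2\sum_i\pi_ig_i+2x^T(\D h+h+h^2)(M)\,x=-2\sum_i\pi_ig_i .
\]
The function $\Psi$ is smooth on $\bar\Omega$, positive in $\Omega$ and zero on $\partial\Omega$. It is therefore the first eigenfunction. \qed

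\section*{References}
\begin{description}
\item[{\rm Anderson, T. W. (1955).}] The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. {\em Proceedings of the American Mathematical Society} {\bf 6}, 170--176.
\item[{\rm Bakirov, N. K. (1995).}] Comparison theorems for distribution functions of quadratic forms of Gaussian vectors. {\em Theory of Probability and Its Applications} {\bf 40(2)}, 340--348.
\item[{\rm Bock, M. E., Diaconis, P., Huffer, F. W., and Perlman, M. D. (1987).}] Inequalities for linear combinations of gamma random variables. {\em Canadian Journal of Statistics} {\bf 15}, 387--395.
\item[{\rm Cordero-Erausquin, D., Fradelizi, M., and Maurey, B. (2004).}] The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. {\em Journal of Functional Analysis} {\bf 214}, 410--427.
\item[{\rm Faifman, D. and Polterovich, I. (2026).}] The Faber--Krahn position of convex bodies and Gaussian measure inequalities. arXiv:2607.21539.
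\item[{\rm Hajek, B. (1985).}] Mean stochastic comparison of diffusions. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 68}, 315--329.
\item[{\rm Henry, D. (2005).}] {\em Perturbation of the Boundary in Boundary-Value Problems of Partial Differential Equations}. Cambridge University Press.
\item[{\rm Kersting, H., Orvieto, A., Proske, F., and Lucchi, A. (2022).}] Mean first exit times of Ornstein--Uhlenbeck processes in high-dimensional spaces. arXiv:2208.04029.
\item[{\rm Knoth, S. (2018).}] The steady-state behavior of multivariate exponentially weighted moving average control charts. arXiv:1808.05069.
\item[{\rm Lowry, C. A., Woodall, W. H., Champ, C. W., and Rigdon, S. E. (1992).}] A multivariate exponentially weighted moving average control chart. {\em Technometrics} {\bf 34(1)}, 46--53.
\item[{\rm Marshall, A. W., Olkin, I., and Arnold, B. C. (2011).}] {\em Inequalities: Theory of Majorization and Its Applications}, 2nd ed. Springer, New York.
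\item[{\rm Mei, Y. (2010).}] Efficient scalable schemes for monitoring a large number of data streams. {\em Biometrika} {\bf 97}, 419--433.
\item[{\rm Moser, J. (1980).}] Geometry of quadrics and spectral theory. In {\em The Chern Symposium 1979}, 147--188. Springer, New York.
\item[{\rm Piterbarg, V. I. (1994).}] High excursions for nonstationary generalized chi-square processes. {\em Stochastic Processes and their Applications} {\bf 53}, 307--337.
\item[{\rm Rigdon, S. E. (1995).}] An integral equation for the in-control average run length of a multivariate exponentially weighted moving average control chart. {\em Journal of Statistical Computation and Simulation} {\bf 52}, 351--365.
\item[{\rm Roosta-Khorasani, F. and Sz\'ekely, G. J. (2015).}] Schur properties of convolutions of gamma random variables. {\em Metrika} {\bf 78}, 997--1014.
\item[{\rm Sz\'ekely, G. J. and Bakirov, N. K. (2003).}] Extremal probabilities for Gaussian quadratic forms. {\em Probability Theory and Related Fields} {\bf 126}, 184--202.
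\item[{\rm Volkmer, H. (1988).}] {\em Multiparameter Eigenvalue Problems and Expansion Theorems}. Lecture Notes in Mathematics 1356. Springer, Berlin.
\item[{\rm Wu, Y. and Wu, W. B. (2022).}] Sequential detection of common change in high-dimensional data stream with cross-sectional dependence. arXiv:2206.11727.
\item[{\rm Xie, Y. and Siegmund, D. (2013).}] Sequential multi-sensor change-point detection. {\em Annals of Statistics} {\bf 41}, 670--692.
\end{description}

\end{document}
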